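# Random Rounding for Universal Approximation by Parallel Layer Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the universal approximation theorem of Ni et al. for networks built from linear layers and parallel layer normalization (PLN-Nets), with the same width bound. The approximating network is the expected value of the target at a randomly rounded input, so a single Lipschitz inequality bounds its error. The argument covers layer normalization with and without a stabilizing constant. Replacing function values by Taylor polynomials gives self-contained proofs of the accompanying multivariate rates, for shallow and two-hidden-layer networks. In the two-layer case, we obtain smaller widths and a better exponent for derivatives.

## 1. Introduction

A universal approximation theorem says that an architecture can come arbitrarily close to every reasonable target. In the classical theorems, the nonlinearity is an element-wise activation. Ni et al. (2025), cited below as [PLN], showed that Layer Normalization (LN) (Ba et al., 2016) can play this role. One LN between two linear layers is not enough, but several LNs in parallel are. Their main theorem states that $\lfloor L/(2\epsilon)\rfloor+1$ parallel LNs approximate any $L$-Lipschitz function on $[0,1]$ within $\epsilon$. They extend it to multivariate Sobolev functions and their derivatives.

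The proof in [PLN] checks a staircase approximation in four cases. For stabilized LN, it then compares each neuron with a step, separating inputs near a jump from the others. The multivariate results need either an external approximation theorem or a long analysis of approximate partitions of unity.

We use one observation instead. The scalar function computed by an LN is a rescaled distribution function. Hence, if we add suitable noise to $x$ and round the result to a grid point $Y$, the function $f(x)=\mathbb E\hat f(Y)$ is exactly a PLN-Net, and

$$|f(x)-\hat f(x)|\le L\,\mathbb E|Y-x|.$$

No estimate on individual neurons or output weights is needed. The noise is only a device of the proof, and the network is deterministic.

The complete proof of the main theorem consists of Definition 3.2, Lemma 4.1 and the argument following Theorem 4.2. The extensions come from changing the noise.

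| Result in [PLN] | Proof there | Result here | Noise |
|---|---|---|---|
| Theorem 4.2 (main theorem) | Eqns. 83–113 | Theorem 4.2 | given by LN |
| Theorem 5.1 (shallow rate) | cited from Pinkus (1999) | Theorem 5.1 | polynomial density |
| Theorems 5.3 and 5.5 (deep rates) | nine lemmas, Eqns. 137–285 | Theorem 5.2, Corollary 5.1 | given by the activation |

We also reprove the limitation of a single LN by convexity (Theorem 4.1).

## 2. Related Work

Ni et al. (2024) studied LN as a source of nonlinearity, and Ni et al. (2026) study LN placed next to an activation. The simulation of a scalar neuron by one LN is due to [PLN]. We reprove it in Lemma 4.1.

Smoothed staircases are a classical way to construct sigmoidal approximations (Chen, 1993; Costarelli & Spigler, 2013). The usual analysis separates the neuron near the input from the saturated ones and sums the errors of the latter. See Bryant et al. (2025) for a recent formalization. We keep the staircase and replace this analysis, using the monotonicity of the activation. Writing an approximant as an expectation goes back to Bernstein (1912), and adding noise before rounding is known as dithering (Roberts, 1962). Related probabilistic views of networks appear in Leonardi & Spallanzani (2020) and Acu & Rasa (2026).

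For smoother targets, Kirov (1992) inserted Taylor polynomials into Bernstein's operator. Networks built from localized Taylor polynomials appear in Yarotsky (2017), Chui et al. (2019), Gühring & Raslan (2021) and De Ryck et al. (2021). Our two-layer architecture is that of De Ryck et al., which [PLN] also follows. They estimate the partition of unity cell by cell. We treat it as a probability distribution and estimate one moment.

The shallow rate is due to Mhaskar (1996). Its standard proof (Pinkus, 1999) invokes the multivariate Jackson theorem. Here that step follows from the same moment bound, with no extension theorem or periodization. The kernel and its use for smoothing steps are classical (DeVore & Lorentz, 1993). So is the production of monomials by differences at a generic bias (Leshno et al., 1993; Mhaskar, 1996). De Ryck et al. (2021, Remark 3.4) avoid a generic bias because they want weight bounds, which the theorems of [PLN] do not assert.

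## 3. Preliminary and Notations

**Neural Networks.** A linear layer is an affine map. A $\phi$-Net alternates linear layers with an operator $\phi$, beginning and ending with a linear layer. Scalar operators act element-wise. A network is *shallow* if it has one hidden layer. Widths are upper bounds, since unused neurons can be given zero outgoing weights. We write $\hat f$ for the target and $f$ for the network.

**Layer Normalization.** Let $\mu$ and $\sigma^2$ be the mean and variance of the coordinates of $\mathbf h\in\mathbb R^{n_s}$. Put

$$\mathrm{LN}(\mathbf h)=\frac{\mathbf h-\mu\mathbf 1}{\nu(\sigma)}.$$

The *default* convention is $\nu(\sigma)=\sigma$, with $0/0=0$. The *stabilized* conventions are $\nu(\sigma)=\sigma+\tau$ and $\nu(\sigma)=\sqrt{\sigma^2+\tau}$, for a fixed $\tau>0$. Section 4 covers all three. Section 5 uses the default, as [PLN] does.

**Definition 3.1** (PLN). The operator $\mathrm{PLN}(n_s)$ splits a vector into blocks of $n_s$ coordinates and applies LN to each block. We call $n_s$ the norm size.

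**Definition 3.2** (Random rounding). Fix $N\ge1$ and let $c_j=(j-\frac12)/N$ for $1\le j\le N$. For $y\in\mathbb R$, let $[y]$ be the $c_j$ nearest to $y$, with ties broken by an independent fair coin. The random rounding of $x$ with noise $T$ is $[x-T]$.

Write $F(t)=\mathbb P(T<t)+\frac12\mathbb P(T=t)$. Since $j/N$ is midway between $c_j$ and $c_{j+1}$,

$$\mathbb P\big([x-T]>j/N\big)=F(x-j/N),\qquad 1\le j<N. \tag{1}$$

For $x\in[0,1]$ and $t\in\mathbb R$, we also have

$$\big|[x-t]-x\big|\le\min\Big\{1,\ \frac1{2N}+|t|\Big\}. \tag{2}$$

Indeed, clipping $x-t$ to $[0,1]$ leaves its rounding unchanged and moves it no farther from $x$. Rounding then moves it by at most $1/(2N)$.

## 4. Approximations of Univariate Functions

### 4.1. The Capacity of a Single LN

Let $\psi(t)=t/\nu(|t|)$. Under the three conventions, this is $\operatorname{sign}t$, $t/(|t|+\tau)$ and $t/\sqrt{t^2+\tau}$.

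**Lemma 4.1.** *If $n_s\ge2$, every $\psi$-Net equals a PLN-Net of the same depth whose hidden layers are $n_s$ times as wide. If $n_s\ge3$ and LN has the default convention, the same holds for $\phi$-Nets with $\phi(t)=t/\sqrt{1+t^2}$.*

*Proof.* Choose $\mathbf u\in\mathbb R^{n_s}$ with mean $0$ and variance $1$. If $n_s\ge3$, choose a second such vector $\mathbf v\perp\mathbf u$. The vectors $t\mathbf u$ and $t\mathbf u+\mathbf v$ have mean $0$ and variances $t^2$ and $1+t^2$. Thus, in the respective cases,

$$\psi(t)=\frac{\mathbf u^\top\mathrm{LN}(t\mathbf u)}{n_s},\qquad \phi(t)=\frac{\mathbf u^\top\mathrm{LN}(t\mathbf u+\mathbf v)}{n_s}.$$

Substitute this for each neuron and merge adjacent affine maps. ∎

Enlarging a single block does not give universality.

**Theorem 4.1** (One LN is not universal). *Every shallow LN-Net $f$, of any width, satisfies $\|f-\cos(\pi\,\cdot)\|_{L^\infty([-2,2])}\ge1$.*

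The reason is that one of the sets $\{f>0\}$ and $\{f<0\}$ is convex. See Appendix A.

### 4.2. Universal Approximation by Parallel LNs

**Theorem 4.2** (Main theorem of [PLN]). *Let $\hat f$ be $L$-Lipschitz on $[0,1]$. Let $\epsilon>0$, $n_s\ge2$ and $N=\lfloor L/(2\epsilon)\rfloor+1$. Under each convention for LN, there is a shallow PLN-Net $f$ of norm size $n_s$ and width $n_sN$ with*

$$\sup_{x\in[0,1]}|f(x)-\hat f(x)|<\epsilon .$$

*Proof.* Let $Z=0$ if $\psi=\operatorname{sign}$. Otherwise, let $Z$ have the continuous distribution function $(1+\psi)/2$. For $\alpha>0$, the noise $T=Z/\alpha$ has $F(t)=(1+\psi(\alpha t))/2$.

Put $Y=[x-T]$ and $f(x)=\mathbb E\hat f(Y)$. Telescoping over the grid and using Eqn. 1 gives

$$f(x)=\hat f(c_1)+\sum_{j=1}^{N-1}\big(\hat f(c_{j+1})-\hat f(c_j)\big)\,\frac{1+\psi(\alpha(x-j/N))}{2}.$$

By Lemma 4.1, this is a PLN-Net of the required width. By Eqn. 2, for every $x\in[0,1]$,

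$$|f(x)-\hat f(x)|\le L\,\mathbb E|Y-x|\le L\,\mathbb E\min\Big\{1,\ \frac1{2N}+\frac{|Z|}{\alpha}\Big\}.$$

The right side does not depend on $x$. By bounded convergence, it tends to $L/(2N)<\epsilon$ as $\alpha\to\infty$. ∎

*Remark* 4.1. Under the default convention, the noise vanishes and $f$ is the staircase of [PLN], so we save only the case analysis. The larger saving is for stabilized LN, where the separate argument of its Appendix A.8 disappears.

### 4.3. Extension to RMSNorm

RMSNorm (Zhang & Sennrich, 2019) is LN without centering. For RMSNorm, the proof of Lemma 4.1 needs only orthogonal vectors of mean square $1$, and these exist in one dimension fewer. All our upper bounds for PLN-Nets therefore hold for parallel RMSNorm with norm size $n_s-1$.

**Summary.** One LN computes the distribution function of a noise, and parallel LNs compute the expected value of the target after rounding. We next apply this to Taylor polynomials.

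## 5. Approximations of Multivariate Functions

Let $d,s\ge1$, and let $\Omega\subseteq[0,1]^d$ be compact and convex with nonempty interior. The norm of $W^{s,\infty}(\Omega)$ is $\max_{|\beta|\le s}\|D^\beta\hat f\|_\infty$. For $\hat f$ in this space, put $M=\max_{|\beta|=s}\|D^\beta\hat f\|_\infty$.

For each grid point $\mathbf c\in\{c_1,\dots,c_N\}^d$, let $Q_{\mathbf c}$ be the Taylor polynomial of $\hat f$ of degree $s-1$ at the point of $\Omega$ nearest to $\mathbf c$. Let $\mathbf T$ consist of $d$ independent copies of $T$, and round coordinate-wise. Define

$$g(\mathbf x)=\mathbb E\,Q_{[\mathbf x-\mathbf T]}(\mathbf x),\qquad R(\mathbf t)=\min\Big\{1,\ \frac1{2N}+\|\mathbf t\|_\infty\Big\}.$$

Set $F_0=1$, $F_N=0$ and $F_j(t)=F(t-j/N)$ for $1\le j<N$. By Eqn. 1 and independence,

$$g(\mathbf x)=\sum_{\mathbf j\in\{1,\dots,N\}^d}Q_{(c_{j_1},\dots,c_{j_d})}(\mathbf x)\prod_{i=1}^d(F_{j_i-1}-F_{j_i})(x_i). \tag{3}$$

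The first lemma bounds the error of $g$. The second lets us turn $g$ into a network.

**Lemma 5.1.** *If $\mathbf x\in\Omega$, $\mathbf c=[\mathbf x-\mathbf t]$ and $|\gamma|<s$, then*

$$|D^\gamma(Q_{\mathbf c}-\hat f)(\mathbf x)|\le M\,\frac{(d\,R(\mathbf t))^{s-|\gamma|}}{(s-|\gamma|)!}. \tag{4}$$

*Consequently,*

$$\|g-\hat f\|_{L^\infty(\Omega)}\le\frac{Md^s}{s!}\,\mathbb E\big[R(\mathbf T)^s\big]. \tag{5}$$

**Lemma 5.2.** *Let $\phi$ be real analytic on $\mathbb R$ and not a polynomial. There is $b\in\mathbb R$ such that each monomial $\mathbf x^\beta$ is a limit, as $h\to0$, of linear combinations of the neurons*

$$\phi(b+h\,\gamma\cdot\mathbf x),\qquad \gamma\in\mathbb N_0^d,\ \gamma\le\beta.$$

*The convergence is uniform on compact sets, together with all derivatives.*

Thus one set of $\binom{D+d}{d}$ neurons serves all polynomials of degree at most $D$, and $2^{d+1}$ neurons serve a product of $d+1$ variables. The proofs are in Appendices B.1 and B.2.

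### 5.1. Approximations by Shallow PLN-Nets

**Theorem 5.1** (Shallow rate). *Let $B^d$ be the Euclidean unit ball, let $\|\hat f\|_{W^{s,\infty}(B^d)}\le1$, and let $n_s\ge3$. For every $n\ge1$, there is a shallow PLN-Net $f$ of norm size $n_s$ and width $n_sn$ with*

$$\|f-\hat f\|_{L^\infty(B^d)}\le C(d,s)\,n^{-s/d}.$$

*Proof Sketch.* Choose noise of size $O(1/N)$ whose density is a polynomial of degree $O(N)$. Then $g$ is a polynomial of degree $O(N)$ with error $O(N^{-s})$, and Lemma 5.2 approximates it with $O(N^d)$ neurons. Appendix B.3 gives the complete proof.

### 5.2. Deep Networks and Derivatives

Let $p,q$ be positive even integers such that $r=p/q$ is an odd integer. The $(p,q)$-activation of [PLN] is

$$\phi_{p,q}(t)=\frac{t^r}{(1+t^p)^{1/q}}.$$

The function $\phi_{2,2}$ is the $\phi$ of Lemma 4.1.

**Theorem 5.2** (Two hidden layers). *Let $\hat f\in W^{s,\infty}([0,1]^d)$, $N\ge1$ and $\eta>0$. There is a $\phi_{p,q}$-Net $f$ with two hidden layers, of widths*

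$$\binom{s-1+d}{d}+d(N-1)\qquad\text{and}\qquad 2^{d+1}N^d,$$

*such that, on $[0,1]^d$,*

$$\|f-\hat f\|_{L^\infty}\le\frac32\,\frac{d^sM}{s!\,N^s}+\eta,\qquad \|f-\hat f\|_{W^{k,\infty}}\le\frac{CM}{N^{s-k-ks/p}}+\eta\quad(1\le k<s).$$

*Here $C$ depends only on $d,s,p,q$.*

*Proof Sketch.* Take $F(t)=(1+\phi_{p,q}(\alpha t))/2$. Eqn. 5 gives the uniform bound, and differentiating the expectation gives the others. The first layer approximates the factors in Eqn. 3, and the second multiplies them. Appendix B.4 gives the complete proof.

To recover the original statements, put $w(m)=\frac{p+1}{2}\big(p\lceil\frac{m-r}{p}\rceil+r+1\big)$.

**Corollary 5.1** (Theorems 5.3 and 5.5 of [PLN]). *Let $\delta>0$, and let $C_1$ be a positive constant with $C_1\ge(3d/2)^sM/s!$. For every $N\ge1$, there is a $\phi_{p,q}$-Net $f$ with hidden widths*

$$w(s-1)\binom{s-1+d}{d}+d(N-1)\qquad\text{and}\qquad w(d+1)\binom{2d+1}{d}N^d$$

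*such that $\|f-\hat f\|_{L^\infty}\le(1+\delta)C_1N^{-s}$. Whenever $1\le k<s$ and $r>k(s+d+k)/(s-k)$, it also satisfies*

$$\|f-\hat f\|_{W^{k,\infty}}\le C\,\frac{1+\delta}{\delta^{k/r}N^{s-k-k(s+d+k)/r}},$$

*with $C$ independent of $\delta$ and $N$. For $p=q=2$, we have $w(m)=3\lceil(m+1)/2\rceil$, and for every $n_s\ge3$, $f$ is a PLN-Net with $n_s$ times these widths.*

See Appendix B.5. The explicit constants in [PLN, Eqns. 21 and 249] are all at least $(3d/2)^sM/s!$.

*Remark* 5.1. Two details accompanying Theorem 5.5 of [PLN] need correction.

(i) Its Eqn. 30 omits the factor $N^d$ from the second width, although its construction (Eqn. 260) and its Theorem 5.3 both contain it. The factor cannot simply be dropped. Approximating sums of signed bumps would then shatter on the order of $N^d$ points with $O(N)$ parameters. For large $d$, this contradicts the theorem that networks with a fixed Pfaffian activation, such as $\phi_{p,q}$, have VC dimension polynomial in their size (Karpinski & Macintyre, 1997).

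(ii) Its Eqn. 249 gives $C_1=0$ for polynomials of degree below $s$. A $\phi_{p,q}$-Net is bounded and analytic on $\mathbb R^d$, so it cannot equal a nonconstant polynomial on the cube. This is why we require $C_1>0$. Constant targets are represented exactly by the output bias.

**Summary.** The shallow and deep rates come from the same function $g$. Polynomial noise makes $g$ a polynomial, while noise given by the activation makes it a sum of products of polynomials and neurons.

## 6. Conclusion

**Conclusions.** Universal approximation by PLN-Nets follows from writing the network as an expectation over a rounded input. With Taylor's formula and one finite-difference identity, the same representation proves the multivariate rates of [PLN]. It also reduces the loss in the derivative exponent from $k(s+d+k)/r$ to $ks/p$.

**Limitations and Future Work.** The probabilistic argument needs a monotone activation. The networks in Section 5 may have large weights, which we do not estimate. We do not track the constant in the derivative bound or claim that its exponent is optimal. The results of [PLN] on ReLU networks and sequence models are outside our scope.

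## A. Proof of Theorem 4.1

A shallow LN-Net has the form $f=c+\ell/m$, where $c$ is constant, $\ell$ is affine and $m(x)=\nu(\sigma(\mathbf wx+\mathbf b))$. The function $m$ is convex, because $\sigma$ is a seminorm and $\nu$ is convex and increasing on $[0,\infty)$. Where $m=0$, we have $\ell=0$ and $f=c$.

If $c\ge0$, the set $\{f<0\}=\{\ell+cm<0\}$ is therefore convex. If $c\le0$, the set $\{f>0\}=\{\ell+cm>0\}$ is convex. An error below $1$ would force the signs $+,-,+,-$ at points near $-2,-1,0,1$, and then neither set would be convex. ∎

## B. Proofs of Section 5

### B.1. Proof of Lemma 5.1

Let $\mathbf a$ be the point of $\Omega$ nearest to $\mathbf c$. Taylor's formula on the segment from $\mathbf a$ to $\mathbf x$ gives

$$|D^\gamma(Q_{\mathbf c}-\hat f)(\mathbf x)|\le M\,\frac{\|\mathbf x-\mathbf a\|_1^{s-|\gamma|}}{(s-|\gamma|)!}.$$

This is valid in $W^{s,\infty}(\Omega)$: the derivatives of order below $s$ are continuous on $\Omega$, and those of order $s-1$ are $M$-Lipschitz for $\|\cdot\|_1$.

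Projection onto a convex set does not increase Euclidean distances. Hence, by Eqn. 2,

$$\|\mathbf x-\mathbf a\|_1\le\sqrt d\,\|\mathbf x-\mathbf a\|_2\le\sqrt d\,\|\mathbf x-\mathbf c\|_2\le d\,R(\mathbf t).$$

This proves Eqn. 4. Taking $\gamma=0$ and averaging gives Eqn. 5. ∎

### B.2. Proof of Lemma 5.2

Each $\phi^{(m)}$ is analytic and not identically zero, so it has at most countably many zeros. Choose $b$ with $\phi^{(m)}(b)\ne0$ for all $m\ge0$.

Write $\mathbf x^\beta=x_{i_1}\cdots x_{i_m}$. Take successive forward differences of $\phi$ at $b$, with steps $hx_{i_1},\dots,hx_{i_m}$. The fundamental theorem of calculus gives

$$\frac1{h^m}\sum_{\gamma\le\beta}(-1)^{m-|\gamma|}\binom\beta\gamma\phi(b+h\,\gamma\cdot\mathbf x)=\mathbf x^\beta\int_{[0,1]^m}\phi^{(m)}\Big(b+h\sum_{l=1}^m t_lx_{i_l}\Big)\,d\mathbf t.$$

The right side is smooth in $(h,\mathbf x)$ and equals $\phi^{(m)}(b)\,\mathbf x^\beta$ at $h=0$. Divide by $\phi^{(m)}(b)$. ∎

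### B.3. Proof of Theorem 5.1

Constants here depend only on $d$ and $s$. Rescale $B^d$ to the ball $\Omega$ inscribed in $[0,1]^d$, so that $M\le2^s$.

**Step 1: The noise.** For odd $N$, $\sin N\theta$ is an odd polynomial of degree $N$ in $\sin\theta$. So $U(t)=\sin(N\arcsin t)/t$ is a polynomial of degree $N-1$. It satisfies

$$|U(t)|\le\min\{N,1/|t|\}\quad(|t|\le1),\qquad U(t)\ge2N/\pi\quad(|t|\le1/N).$$

These follow from $|\sin N\theta|\le N|\sin\theta|$ and from $2\theta/\pi\le\sin\theta\le\theta$ on $[0,\pi/2]$.

Let $T$ have density proportional to $U^{2s+2}$ on $[-1,1]$. Since $|tU(t)|\le1$,

$$\mathbb E|T|^s\le\frac{\int_{\mathbb R}\min\{N,1/|t|\}^{s+2}\,dt}{(2/N)(2N/\pi)^{2s+2}}\le\frac{3N^{s+1}}{(2/N)(2N/\pi)^{2s+2}}=CN^{-s}.$$

As $R(\mathbf t)^s\le N^{-s}+2^s\sum_i|t_i|^s$, Eqn. 5 gives $\|g-\hat f\|_{L^\infty(\Omega)}\le CN^{-s}$.

**Step 2: The network.** On $[-1,1]$, $F$ is a polynomial of degree at most $(2s+2)N$. By Eqn. 3, $g$ agrees on the cube with a polynomial of degree $D<AN$, where $A=s+d(2s+2)$. Lemma 5.2, with $\phi=\phi_{2,2}$, approximates $g$ within $N^{-s}$ using $\binom{D+d}{d}\le(AN)^d$ neurons.

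If $n\ge A^d$, take the largest odd $N\le n^{1/d}/A$. Then $N\ge n^{1/d}/(3A)$, and Lemma 4.1 gives the required PLN-Net. If $n<A^d$, take $f=0$, whose error is at most $1\le A^sn^{-s/d}$. ∎

### B.4. Proof of Theorem 5.2

Write $\phi=\phi_{p,q}$. This function is odd and real analytic, and $\phi(t)=(1+t^{-p})^{-1/q}$ for $t>0$. It therefore increases from $-1$ to $1$, and

$$1-\phi(t)\le\tfrac12t^{-p}\quad(t>0),\qquad |\phi^{(m)}(t)|\le C_m(1+|t|)^{-p-1}\quad(m\ge1). \tag{6}$$

The first bound is Bernoulli's inequality, with $q\ge2$. For the second, differentiate the binomial series in $t^{-p}$ when $|t|\ge2$, and use continuity on $[-2,2]$.

Set $\alpha=2N(dN^s)^{1/p}$, and let $T$ have distribution function $F(t)=(1+\phi(\alpha t))/2$.

**Step 1: Function values.** By Eqn. 6,

$$\mathbb P\Big(\|\mathbf T\|_\infty>\frac1{2N}\Big)\le d\Big(1-\phi\Big(\frac\alpha{2N}\Big)\Big)\le\frac1{2N^s}.$$

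On this event $R\le1$, and off it $R\le1/N$. Thus $\mathbb E[R(\mathbf T)^s]\le\frac32N^{-s}$, and Eqn. 5 gives

$$\|g-\hat f\|_{L^\infty}\le\frac32\,\frac{d^sM}{s!\,N^s}.$$

**Step 2: Derivatives.** The density of $\mathbf T$ is $K(\mathbf t)=\prod_i\frac\alpha2\phi'(\alpha t_i)$. Let $|\gamma|<s$. By Eqn. 6, the integral of $|D^\gamma K|$ is at most $C\alpha^{|\gamma|}$. Its integral over $\|\mathbf t\|_\infty>1/(2N)$ is at most $C\alpha^{|\gamma|}(2N/\alpha)^p\le C\alpha^{|\gamma|}N^{-s}$. As in Step 1, it follows that

$$\int|D^\gamma K|\,R^m\le C\alpha^{|\gamma|}N^{-m},\qquad 0\le m\le s. \tag{7}$$

Now write

$$(g-\hat f)(\mathbf x)=\int_{\mathbb R^d}K(\mathbf x-\mathbf y)\,(Q_{[\mathbf y]}-\hat f)(\mathbf x)\,d\mathbf y.$$

Only finitely many polynomials occur, so Eqn. 6 justifies differentiation under the integral. For $|\beta|\le k<s$, the Leibniz rule and Eqns. 4 and 7 give

$$|D^\beta(g-\hat f)(\mathbf x)|\le CM\sum_{\gamma\le\beta}\int|D^{\beta-\gamma}K|\,R^{s-|\gamma|}\le CM\sum_{\gamma\le\beta}\alpha^{|\beta|-|\gamma|}N^{|\gamma|-s}.$$

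Since $\alpha\ge N$, this is at most $CM\alpha^kN^{-s}\le CMN^{k+ks/p-s}$.

**Step 3: The network.** Put the $d(N-1)$ neurons $\phi(\alpha(x_i-j/N))$ in the first layer. Each factor $(F_{j-1}-F_j)(x_i)$ in Eqn. 3 is an affine function of them.

Add the $\binom{s-1+d}{d}$ neurons of Lemma 5.2, which approximate all the $Q_{\mathbf c}$ at once. Choose these approximations so that substituting them in Eqn. 3 changes $g$ by less than $\eta/2$ in $C^s([0,1]^d)$.

The result is a sum of $N^d$ products. Each has $d+1$ factors, which are affine in the outputs of the first layer. These factors are now fixed smooth functions with bounded ranges. Replace each product by the $2^{d+1}$ neurons of Lemma 5.2. By the chain rule, the total further change can be made less than $\eta/2$ in $C^s([0,1]^d)$. The resulting network has the stated widths and errors. ∎

### B.5. Proof of Corollary 5.1

Apply Theorem 5.2 with $\eta=\min\{1,\delta C_1\}N^{-s}$. The widths fit because $w(m)\ge m+1$ and $\binom{2d+1}{d}\ge2^d$. The uniform bound follows from $\frac32d^s\le(3d/2)^s$.

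For the derivative bound, we have $ks/p\le k(s+d+k)/r$. The hypothesis on $r$ implies $k<r$, so $(1+\delta)/\delta^{k/r}\ge1$. The statement about PLN-Nets follows from Lemma 4.1. ∎
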